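# Convergence and Cycling of the Nonlinear Power Method for Hypergraph Centrality: A Sharp Threshold for Balanced Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes and hyperedges of a hypergraph can be ranked together by solving a nonlinear eigenvalue problem built from four power functions. Tudisco and Higham compute these rankings with a nonlinear power method, which converges on connected hypergraphs when the product $\rho$ of the four positive exponents is at most $1$. We study how far this condition can be relaxed. For balanced exponents, which include every model that treats nodes and hyperedges alike, the method converges on all connected hypergraphs from all positive starting points if and only if $\rho\le 9$. For arbitrary positive exponents, $\rho\le4$ suffices. Whenever $\rho>9$, we construct a connected unweighted hypergraph on which the method, started from constant vectors, eventually swaps two classes of nodes in the ranking at every step. For sufficiently unbalanced exponents, attracting cycles of every large period occur already for $\rho>8$. The convergence proof uses an entropic Lyapunov function and does not require the solution to be unique.

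## 1 Introduction

Spectral centrality measures are usually computed by letting the scores reinforce each other until they settle. For hypergraphs, Tudisco and Higham [1] proposed a model of this kind in which four functions govern how nodes and hyperedges pass importance to each other. Their Nonlinear Power Method (NPM) updates both score vectors simultaneously, taking a geometric mean of old and new values. For homogeneous functions on a connected hypergraph, they prove convergence when the product $\rho$ of the four degrees is at most one.

This condition comes from nonlinear Perron–Frobenius theory [2, 3], where it makes the iteration nonexpansive. It is also the range in which the equivalent problem of computing a mixed $\ell^p$ norm of a nonnegative matrix is well understood, from the work of Boyd [4] and Bhaskara and Vijayaraghavan [5] to the recent algorithms of Objois and Vladu [6] and Pirazzini and Spielman [7].

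Less is known for $\rho>1$. Boyd's iteration increases a Rayleigh quotient for all exponents, but this property relies on updating the two vectors in turn. Gautier, Hein and Tudisco [8] obtain global convergence of that iteration for some $\rho>1$ by means of the Birkhoff contraction ratio. For the incidence matrix of a connected hypergraph, however, this ratio equals one as soon as some hyperedge misses some node.

Simultaneous updates are known to cause oscillations in other settings. Marcus and Westervelt [9] showed that the attractors of symmetric analog neural networks are fixed points or two-cycles, and gave a gain condition that excludes the latter. Oscillations also occur in parallel variational inference [10]. These results do not cover the NPM.

In this work we extend the convergence theorem of [1] and give examples that limit any further extension. Throughout, the hypergraph is connected and the four functions are positive powers.

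- Theorem 2.1 proves convergence for $1<\rho\le4$, and for $1<\rho\le 9$ when the exponents are balanced.
- Theorem 2.2 shows that convergence can fail for every choice of exponents with $\rho>9$. The hypergraph is unweighted, and the failure occurs on an open set of starting points containing the constant vectors. Hence $9$ is the exact threshold in the balanced case.
- Theorem 2.4 shows that balance is needed. For every $\rho>8$, sufficiently unbalanced exponents admit attracting cycles of any large period.

The first two theorems hold for a general step size, and together they give the largest safe step size for balanced models. We state and discuss the results in §2 and prove the theorems in the *Methods* section §4.

## 2 Results and Discussion

### 2.1 Notation and Motivation

Let $H=(V,E)$ be a hypergraph with $n$ nodes, $m$ hyperedges and incidence matrix $B$, so that $B_{ie}=1$ if $i\in e$ and $B_{ie}=0$ otherwise. We call $H$ *connected* if its bipartite incidence graph is connected. Positive node weights $\nu(i)$ and hyperedge weights $w(e)$ form the diagonal matrices $N$ and $W$. We call $H$ *unweighted* if all weights equal one. Functions and products of vectors act entrywise.

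The centrality model of [1] is

$$
\lambda x=g\big(BWf(y)\big),\qquad \mu y=\psi\big(B^\top N\varphi(x)\big),\qquad x,y>0,\quad\lambda,\mu>0. \tag{1}
$$

A positive homogeneous function of one positive variable is a multiple of a power, and the multiple plays no role here. We therefore take $f,g,\varphi,\psi$ to be powers with exponents $\alpha,\beta,\gamma,\delta>0$, respectively, and set

$$
a=\beta\gamma,\qquad b=\alpha\delta,\qquad \rho=ab,\qquad \chi=\sqrt{\frac{\min\{a,b\}}{\max\{a,b\}}}\in(0,1].
$$

The exponents are *balanced* if $a=b$. This holds, for example, when $f=\varphi$ and $g=\psi$.

For a step size $0<\eta<1$, consider the iteration

$$
\begin{aligned}
x^{(r+1)}&\propto \big(x^{(r)}\big)^{1-\eta}\,g\big(BWf(y^{(r)})\big)^{\eta},\\
y^{(r+1)}&\propto \big(y^{(r)}\big)^{1-\eta}\,\psi\big(B^\top N\varphi(x^{(r)})\big)^{\eta},
\end{aligned}\tag{2}
$$

where both vectors are scaled to unit norm. The NPM [1, Algorithm 1] is the case $\eta=1/2$. For given exponents and step size, we call (2) *always convergent* if it converges to a solution of (1) on every connected hypergraph, for all positive weights and all positive starting vectors.

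By [1, Theorem 2.3], the NPM is always convergent when $\rho\le1$. We use only the convergence assertion of that theorem. The rate $O(\rho^r)$ stated for $\rho<1$ in its arXiv version is too optimistic. On two disjoint hyperedges of equal size, the logarithms of the score ratios obey a linear recurrence with eigenvalues $(1\pm\sqrt\rho)/2$, and the larger of these exceeds $\rho$.

### 2.2 Convergence beyond the Perron–Frobenius range

**Theorem 2.1.** *Let $0<\eta<1$ and suppose that*

$$
1<\sqrt\rho\le 1+(1+\chi)\,\frac{1-\eta}{\eta}. \tag{3}
$$

*Then (2) is always convergent. In particular, the NPM is always convergent if $1<\sqrt\rho\le 2+\chi$.*

The theorem makes no claim that the limit is independent of the starting point. It does provide a convergent version of the method for every $\rho>1$, since any step size $\eta\le1/\sqrt\rho$ satisfies (3).

The proof starts from the Rayleigh quotient associated with (1). Its logarithm is a maximum over probability distributions on the incidences of $H$, with one relative entropy penalty for the nodes and one for the hyperedges. Such variational formulas are well known; see, for example, [11]. The new step is to reduce the two penalties by particular factors. With these factors, the effect of one iteration on the objective is controlled by the objective itself. The same factors make the objective strictly concave, so that its maximum is an analytic Lyapunov function.

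### 2.3 Attracting cycles and the sharp threshold

An *attracting cycle* is a periodic orbit of (2) whose return map has a Jacobian of spectral radius less than one. Its *basin*, the set of starting points that converge to it, is open. Periods are always minimal. We write

$$
\kappa=\frac2\eta-1,
$$

so that $\kappa=3$ for the NPM.

**Theorem 2.2.** *Let $0<\eta<1$ and $\sqrt\rho>\kappa$. There is a connected unweighted hypergraph, without repeated hyperedges, on which (2) has an attracting cycle of period two whose basin contains the constant starting vectors.*

*Moreover, the nodes split into two nonempty classes. At one point of the cycle every node of the first class outscores every node of the second, and at the other point the order is reversed. The same holds for the hyperedges.*

In this example the distance between consecutive iterates is bounded away from zero. For a small enough tolerance, the stopping test of [1] is therefore never met. If the run is instead cut off after many steps, the leading class depends on the parity of the number of steps.

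When $\chi=1$, the right-hand side of (3) equals $\kappa$, so the two theorems match.

**Corollary 2.3.** *For balanced exponents, the NPM is always convergent if and only if $\rho\le9$. For balanced exponents with $\rho>1$, iteration (2) is always convergent if and only if $\eta\le 2/(1+\sqrt\rho)$.*

### 2.4 Unbalanced exponents

The number $9$ has a local explanation. In logarithmic coordinates, the Jacobian of the NPM has real eigenvalues, all at least $(1-\sqrt\rho)/2$; see §4.1. An eigenvalue $-1$ thus requires $\rho\ge9$, whatever the ratio $a/b$. One might expect the threshold $9$ to hold for all exponents. The next result shows that it does not.

**Theorem 2.4.** *Suppose that*

$$
\min\{a,b\}+\frac1\rho<\frac18 .
$$

*For every sufficiently large integer $\ell$ there is a connected unweighted hypergraph, without repeated hyperedges, on which the NPM has an attracting cycle of period $\ell$ whose basin contains the constant starting vectors.*

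For instance, at $\rho=8.8$ the NPM is always convergent if $a=b$, but it can cycle if $a=1/100$. Convergence is therefore not determined by $\rho$ alone. The cycles come from a wave of high scores that travels around a ring. They contrast with the symmetric networks of [9], whose attractors have period at most two.

Let $\rho_*$ be the supremum of the numbers $R$ such that the NPM is always convergent for all positive exponents with $\rho\le R$. The theorem of [1] gives $\rho_*\ge1$. Theorems 2.1 and 2.4 improve this to

$$
4\le\rho_*\le8 .
$$

### 2.5 Illustrative example: hypergraph sunflower

If we do not ask for an attracting cycle, the sharpness of Corollary 2.3 is already visible on the sunflowers considered in [1]. Take two unweighted hyperedges that share one core node and have $k$ private nodes each.

For $\tau>0$, let $\alpha\log y=(\tau,-\tau)$. Let $\gamma\log x$ equal $-a\tau/\kappa$ on the private nodes of the first petal, $a\tau/\kappa$ on those of the second, and $a\log(2\cosh\tau)$ at the core. One step of (2) exchanges the node scores of the two petals. It also exchanges the hyperedge scores exactly when

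$$
2\kappa\tau=b\,\log\frac{k e^{a\tau/\kappa}+(2\cosh\tau)^a}{k e^{-a\tau/\kappa}+(2\cosh\tau)^a}.
$$

Since $\kappa>1$, the right-hand side is at most $b\log(k+1)$. It vanishes at $\tau=0$, with slope $2\rho k/(\kappa(k+2^a))$. Hence a positive root, and so a cycle of period two, exists whenever

$$
\rho\,\frac{k}{k+2^a}>\kappa^2 .
$$

For the NPM with $\rho>9$, this holds for all large $k$. If $g$ and $\varphi$ are the identity and $f$ and $\psi$ are fourth powers, then $k=3$ suffices, which gives a hypergraph with seven nodes.

The same hypergraph defeats the "log-exp" model of [1], which lies outside our homogeneous setting. There $f$ is the identity, $g$ is the square root, $\varphi=\log$ and $\psi=\exp$. Let $\sigma$ and $\tau$ be the logarithms of the score ratios between the two petals, for private nodes and for hyperedges. The NPM gives

$$
\sigma'=\tfrac12\sigma+\tfrac14\tau,\qquad \tau'=\tfrac12\tau+\tfrac k2\sigma .
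$$

For $k=18$, the pair $(\sigma,\tau)=(1,-6)$ changes sign at every step.

## 3 Conclusion

On connected hypergraphs, the NPM converges well beyond the range covered by nonexpansiveness. For balanced positive exponents, the condition $\rho\le1$ can be replaced by $\rho\le9$ and by nothing weaker. For arbitrary positive exponents, the best constant lies between $4$ and $8$. We have not determined its value, nor the exact threshold for any fixed ratio $a/b\ne1$. In practice, for power functions with $\rho>1$, the cycles found here can be avoided at the same cost per iteration by using the step size $1/\sqrt\rho$.

## 4 Methods

### 4.1 Logarithmic coordinates

Put $p=1+1/a$ and $q=1+1/b$, and define

$$
\begin{gathered}
s_i=\gamma\log x_i+\tfrac1p\log\nu(i),\qquad t_e=\alpha\log y_e+\tfrac1q\log w(e),\\
C_{ie}=\nu(i)^{1/(1+a)}\,B_{ie}\,w(e)^{1/(1+b)} .
\end{gathered}\tag{4}
$$

Substitution turns (2) into the map

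$$
T_C(s,t)=\Big((1-\eta)s+\eta a\log(Ce^t),\ (1-\eta)t+\eta b\log(C^\top e^s)\Big), \tag{5}
$$

where $s$ and $t$ are each taken modulo constant vectors. The fixed points correspond to the solutions of (1), up to scaling. This computation does not use the fact that $B$ is binary. Multiplying $C$ by a positive scalar does not change the map on the quotient.

The Jacobian of (5) is

$$
(1-\eta)I+\eta\begin{pmatrix}0&a\mathcal P\\ b\mathcal Q&0\end{pmatrix},\qquad
\mathcal P_{ie}=\frac{C_{ie}e^{t_e}}{(Ce^t)_i},\quad \mathcal Q_{ei}=\frac{C_{ie}e^{s_i}}{(C^\top e^s)_e}. \tag{6}
$$

The stochastic matrices $\mathcal P$ and $\mathcal Q$ are the two conditional laws of the distribution proportional to $C_{ie}e^{s_i+t_e}$, so they are adjoint with respect to its marginals. The eigenvalues of (6) are therefore real and lie within $\eta\sqrt\rho$ of $1-\eta$.

### 4.2 Proof of Theorem 2.1

Choose the representatives $s,t$ for which $P=e^{ps}$ and $Q=e^{qt}$ are probability vectors. In particular, $s,t\le0$. A prime denotes the corresponding quantity at the next iterate.

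Let $\Pi$ be the simplex of probability distributions on the incidences $\{(i,e):i\in e\}$. For $\pi\in\Pi$, let $\pi_V$ and $\pi_E$ be its marginals. Write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{KL}$ for relative entropy, and define

$$
\begin{aligned}
A(\pi)&=\sum\pi_{ie}\log C_{ie}+\operatorname{Ent}\pi-\tfrac1p\operatorname{Ent}\pi_V-\tfrac1q\operatorname{Ent}\pi_E,\\
X(\pi)&=\tfrac1p\operatorname{KL}(\pi_V\|P)=-\langle\pi_V,s\rangle-\tfrac1p\operatorname{Ent}\pi_V,\\
Y(\pi)&=\tfrac1q\operatorname{KL}(\pi_E\|Q)=-\langle\pi_E,t\rangle-\tfrac1q\operatorname{Ent}\pi_E .
\end{aligned}
$$

The function $A$ does not depend on the iterate, and $X,Y\ge0$.

**Step 1: one iteration in terms of entropy.** Set $c_1=(1-\eta)/(\eta a)$ and $c_2=(1-\eta)/(\eta b)$. Let

$$
M_1=\max_\Pi\,(A-c_1X-Y),\qquad M_2=\max_\Pi\,(A-X-c_2Y),
$$

and let $\pi^1,\pi^2$ attain these maxima. Jensen's inequality, applied at each node, gives

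$$
\langle\pi_V,\log(Ce^t)\rangle\ \ge\ \sum\pi_{ie}\log\frac{C_{ie}e^{t_e}\pi_V(i)}{\pi_{ie}}
=A(\pi)-Y(\pi)-\big(1-\tfrac1p\big)\operatorname{Ent}\pi_V .
$$

For any prescribed $\pi_V$, equality holds when $\pi_{ie}=\pi_V(i)\mathcal P_{ie}$.

Write $s'=(1-\eta)s+\eta a\log(Ce^t)-\zeta\mathbf 1$, where $\zeta$ is the normalizing constant. Since $a(1-1/p)=1/p$, the last inequality becomes

$$
\zeta-X'\ \ge\ \eta a\,(A-c_1X-Y).
$$

Now $X'(\pi)\ge0$, with equality exactly when $\pi_V=P'$. Together with the equality case above, this shows that $\zeta=\eta aM_1$ and $\pi^1_V=P'$. The hyperedges are treated in the same way. Thus

$$
\begin{aligned}
s'&=(1-\eta)s+\eta a\big(\log(Ce^t)-M_1\mathbf 1\big),&\qquad \pi^1_V&=P',\\
t'&=(1-\eta)t+\eta b\big(\log(C^\top e^s)-M_2\mathbf 1\big),& \pi^2_E&=Q',
\end{aligned}\tag{7}
$$

and, everywhere on $\Pi$,

$$
X'\le(1-\eta)X+\eta a(M_1-A+Y),\qquad Y'\le(1-\eta)Y+\eta b(M_2-A+X). \tag{8}
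$$

**Step 2: the Lyapunov function.** Put $\theta=\sqrt\rho>1$ and $\omega=\sqrt a/(\sqrt a+\sqrt b)$. Then $\theta\omega=a(1-\omega)$ and $\theta(1-\omega)=b\omega$. Define

$$
\omega_1=\frac{(\theta-1)\omega}{a}=\Big(1-\frac1\theta\Big)(1-\omega),\qquad
\omega_2=\frac{(\theta-1)(1-\omega)}{b}=\Big(1-\frac1\theta\Big)\omega .
$$

Both numbers lie in $(0,1)$. Since $\max\{\omega,1-\omega\}=1/(1+\chi)$, the upper bound in (3) says precisely that $\omega_1\le c_1$ and $\omega_2\le c_2$. Let

$$
D=\omega_1X+\omega_2Y,\qquad J=A-D,\qquad \Lambda=\max_\Pi J .
$$

Combine the two inequalities in (8) with weights $\omega_1,\omega_2$, and use the identity $(\theta-1)\big((1-\omega)X+\omega Y\big)=\theta D$. This gives

$$
\begin{aligned}
D'&\le(1-\eta)D+\eta(\theta-1)\big(\omega M_1+(1-\omega)M_2-A\big)+\eta\theta D\\
&=D+\eta(\theta-1)\big(\omega M_1+(1-\omega)M_2-J\big).
\end{aligned}
$$

Evaluating at a maximizer of $J$, we obtain

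$$
\Lambda'-\Lambda\ \ge\ \eta(\theta-1)\big(\omega(\Lambda-M_1)+(1-\omega)(\Lambda-M_2)\big). \tag{9}
$$

Because $\omega_1\le c_1$ and $\omega_2\le c_2$, we also have

$$
\begin{aligned}
\Lambda-M_1&\ge\big(\Lambda-J(\pi^1)\big)+(1-\omega_2)Y(\pi^1)\ge0,\\
\Lambda-M_2&\ge\big(\Lambda-J(\pi^2)\big)+(1-\omega_1)X(\pi^2)\ge0 .
\end{aligned}\tag{10}
$$

Hence $\Lambda$ never decreases along the iteration.

**Step 3: regularity of $\Lambda$.** The identities for $\omega$ give $(1-\omega_1)/p=\omega$ and $(1-\omega_2)/q=1-\omega$. Therefore

$$
\begin{aligned}
J(\pi)={}&\sum\pi_{ie}\big(\log C_{ie}+\omega_1s_i+\omega_2t_e\big)\\
&+\omega(\operatorname{Ent}\pi-\operatorname{Ent}\pi_V)+(1-\omega)(\operatorname{Ent}\pi-\operatorname{Ent}\pi_E).
\end{aligned}\tag{11}
$$

The last two brackets are conditional entropies, so $J$ is concave. At an interior point of $\Pi$, the second derivative of the first of them in a direction $h$ is

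$$
-\sum_{i,e}\frac{h_{ie}^2}{\pi_{ie}}+\sum_i\frac{(\sum_eh_{ie})^2}{\pi_V(i)} .
$$

By the Cauchy–Schwarz inequality, this vanishes only if $h_{ie}/\pi_{ie}$ depends on $i$ alone. For the other bracket, the ratio must depend on $e$ alone. If both vanish, connectedness makes the ratio constant, and $\sum h_{ie}=0$ forces $h=0$. So the Hessian of $J$ is negative definite in the interior of $\Pi$.

No boundary point $\pi$ maximizes $J$. Indeed, by connectedness some incidence outside the support of $\pi$ shares a node or a hyperedge with an incidence inside it. Mix $\pi$ with a mass $\varepsilon$ at the outside incidence. One conditional entropy then gains $\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, while the other terms of (11) lose at most $O(\varepsilon)$.

Thus $J$ has a unique maximizer $\pi^*$, which is interior. By the implicit function theorem, $\pi^*$ and $\Lambda$ are real analytic functions of $z=(P,Q)$ on the product of the two open simplices. On tangent vectors to that product,

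$$
d\Lambda=\frac{\omega_1}{p}\sum_i\frac{\pi^*_V(i)-P_i}{P_i}\,dP_i+\frac{\omega_2}{q}\sum_e\frac{\pi^*_E(e)-Q_e}{Q_e}\,dQ_e . \tag{12}
$$

**Step 4: the scores stay away from zero.** From now on, constants may depend on the data and on the starting point, but not on $r$. Regard $d=-(s,t)\ge0$ as a vector on the vertices of the incidence graph.

Since $\Lambda^{(r)}\ge\Lambda^{(0)}$, formula (11) shows that at every time $r$ some incidence $(i,e)$ has $d_i,d_e\le K$, for a constant $K$. Also $M_1,M_2\le\max A$. After enlarging $K$, equation (7) therefore gives

$$
d'_v\le(1-\eta)d_v+Kd_u+K\qquad\text{for all adjacent vertices }u,v. \tag{13}
$$

Fix $r$, such an incidence, and a window length $L$. Applying (13) to the two endpoints of the incidence bounds their entries at times $r,\dots,r+L$ by a constant depending on $L$ but not on $r$.

Extend the incidence to a spanning tree. For each remaining vertex $v$, apply (13) with $u$ the next vertex on the path to the incidence. Throughout the window, the vector $\hat d$ of the remaining entries satisfies

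$$
\hat d'\le\big((1-\eta)I+K\mathcal N\big)\hat d+K_L\mathbf 1 .
$$

Here $K_L$ is a constant, and $\mathcal N$ is a binary matrix with at most one nonzero entry per row and $\mathcal N^{n+m}=0$. Hence

$$
\big\|\big((1-\eta)I+K\mathcal N\big)^L\big\|_\infty\le\sum_{j<n+m}\binom Lj(1-\eta)^{L-j}K^j\le\frac12
$$

for a large $L$ that is independent of $r$ and of the tree. It follows that $\|d^{(r+L)}\|_\infty\le\frac12\|d^{(r)}\|_\infty+K'$ for all $r$, with a constant $K'$. So $d^{(r)}$ is bounded, and $z^{(r)}$ stays in a compact subset of the product of the open simplices.

**Step 5: convergence.** Let $c$ denote a positive constant that may change from line to line. By Steps 3 and 4, the maximizers $\pi^*$ stay in a compact subset of the interior of $\Pi$. The Hessian of $J$ is uniformly negative definite near that subset. As $J$ is concave and $\Pi$ is bounded,

$$
\Lambda-J(\pi)\ge c\|\pi-\pi^*\|^2\qquad\text{for all }\pi\in\Pi .
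$$

Together with (9), (10) and Pinsker's inequality, this gives

$$
\Lambda'-\Lambda\ge c\big(\|\pi^1-\pi^*\|^2+\|\pi^2-\pi^*\|^2+\|\pi^1_E-Q\|^2+\|\pi^2_V-P\|^2\big).
$$

Recall that $P'=\pi^1_V$ and $Q'=\pi^2_E$. The triangle inequality and (12) now yield

$$
\Lambda'-\Lambda\ge c\big(\|z'-z\|^2+\|\nabla\Lambda(z)\|^2\big). \tag{14}
$$

We finish with a standard argument; compare [13]. The Łojasiewicz inequality [12] states that if $\Lambda$ is real analytic near $\bar z$, then $\|\nabla\Lambda(z)\|\ge c|\Lambda(z)-\Lambda(\bar z)|^\vartheta$ near $\bar z$, for some $c>0$ and $\vartheta\in(0,1)$.

Let $\Lambda^{(r)}$ increase to $\Lambda_\infty$, and put $\varepsilon_r=\Lambda_\infty-\Lambda^{(r)}$. If some $\varepsilon_r$ is zero, then (14) shows that the sequence is eventually constant. Otherwise, cover the compact set of accumulation points by finitely many Łojasiewicz neighborhoods. Then $\|\nabla\Lambda(z^{(r)})\|\ge c\,\varepsilon_r^\vartheta$ for all large $r$, with a common $\vartheta<1$. By (14),

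$$
c\,\|z^{(r+1)}-z^{(r)}\|\le\frac{\varepsilon_r-\varepsilon_{r+1}}{\varepsilon_r^{\vartheta}}\le\frac{\varepsilon_r^{1-\vartheta}-\varepsilon_{r+1}^{1-\vartheta}}{1-\vartheta}.
$$

The right-hand side is summable, so $z^{(r)}$ converges. The limit is positive by Step 4 and is a fixed point by continuity. Hence it gives a solution of (1). ∎

### 4.3 From positive matrices to unweighted hypergraphs

We first construct both families of cycles for the map $T_C$ with a positive matrix $C$. The next lemma transfers them to hypergraphs. The class sizes encode the starting point, and the familiar expansion property of the finite affine plane provides stability.

**Lemma 4.1.** *Let $C$ be a positive matrix such that $T_C$ has an attracting cycle $z_1,\dots,z_\ell$ in the coordinates $(s,t)$, and let $\bar z$ lie in its basin. Then there is a connected unweighted hypergraph, without repeated hyperedges, on which (2) has an attracting cycle of period $\ell$ whose basin contains the constant vectors.*

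*The nodes and hyperedges form classes indexed by the rows and columns of $C$. On the cycle, the scores are constant on each class. Modulo constants, the class values of $(\gamma\log x,\alpha\log y)$ can be made arbitrarily close to $z_1-\bar z,\dots,z_\ell-\bar z$.*

*Proof.* Near $z_1$, the return map is a contraction in a suitable norm. The attracting cycle, and the fact that $\bar z$ lies in its basin, therefore persist under small perturbations of $C$ and $\bar z$.

Choose positive integers $n_i,m_j$ such that

$$
\hat z=\big((\tfrac1p\log n_i)_i,\ (\tfrac1q\log m_j)_j\big)
$$

is close to $\bar z$ modulo constants. After rescaling $C$, we may assume that all the numbers

$$
d_{ij}=C_{ij}\,n_i^{-1/(1+a)}m_j^{-1/(1+b)}
$$

lie in $(0,1)$.

*Construction.* Let $k$ be a large prime. For all $i,j$ and $1\le l\le m_j$, choose a set $S_{ijl}\subset\mathbb F_k$ of size $\lfloor kd_{ij}\rfloor$. For large $k$, we can do this so that no two of the sets $S_{1jl}$ are translates of each other. Fix $k+1$ pairwise nonproportional nonzero linear forms $\xi$ on $\mathbb F_k^2$.

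The node class $V_i$ consists of the triples $(i,h,v)$ with $1\le h\le n_i$ and $v\in\mathbb F_k^2$. The hyperedge class $E_j$ consists of the sets

$$
e(j,l,\xi,c)=\{(i,h,v):\ \xi(v)+c\in S_{ijl}\},
$$

for $1\le l\le m_j$, each chosen form $\xi$, and $c\in\mathbb F_k$.

These sets are distinct. A nonempty proper subset of the plane is a union of parallel lines in at most one direction, so a hyperedge determines $\xi$. It then determines $S_{1jl}-c$, hence $(j,l)$, and finally $c$, because $k$ is prime. The hypergraph is connected, since any two nodes of one class share a hyperedge and every hyperedge meets every node class.

*Scores that are constant on classes.* Put $\hat d_{ij}=\lfloor kd_{ij}\rfloor/k$. Each hyperedge of $E_j$ contains a fraction $\hat d_{ij}$ of $V_i$, and each node of $V_i$ lies in the same fraction of $E_j$. Also $|V_i|=n_ik^2$ and $|E_j|=m_jk(k+1)$.

Scores that are constant on classes therefore remain so. Their class values obey (2) with matrix $(\hat d_{ij})$ and weights $n_i,m_j$. By (4), this is the map $T_{\hat C}$, where $\hat C\to C$ as $k\to\infty$, and the constant vectors correspond to $\hat z$. This proves every assertion except attraction in the remaining directions.

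*The remaining directions.* Use root mean square norms. For a nonempty $S\subset\mathbb F_k$ and a function $u$ on $\mathbb F_k^2$, let $(R_Su)(\xi,c)$ be the mean of $u$ over $\{v:\xi(v)+c\in S\}$.

Suppose that $u$ has mean zero, and let $u_\xi$ be its conditional mean given $\xi(v)$. Distinct forms are independent under the uniform distribution, so the $u_\xi$ are projections of $u$ onto mutually orthogonal subspaces. By Jensen's inequality,

$$
\|R_Su\|^2\le\frac1{k+1}\sum_\xi\|u_\xi\|^2\le\frac{\|u\|^2}{k+1}. \tag{15}
$$

The operator $R_S$ preserves constants and means. Its adjoint, which averages over the pairs $(\xi,c)$ incident with a point, therefore obeys the same bound on functions of mean zero.

Call the nodes with fixed $(i,h)$, or the hyperedges with fixed $(j,l)$, a *block*. Consider the Jacobian (6) of the full hypergraph at a point that is constant on classes. Its restriction to each output block forms $\mathcal P$ and $\mathcal Q$ as convex combinations of these averaging operators, giving equal weight to input blocks in the same class.

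Take a perturbation with mean zero on every class, and split it into its block means and a remainder. Both $\mathcal P$ and $\mathcal Q$ annihilate the block means. They send the remainder to a vector with mean zero on every block, and (15) applies. The perturbations with mean zero on every class thus form an invariant subspace. In the maximum of the block norms, the Jacobian on this subspace has norm at most

$$
1-\eta+\frac{\eta\max\{a,b\}}{\sqrt{k+1}},
$$

which is less than one for large $k$. This subspace is complementary to the vectors that are constant on classes, so the cycle is attracting. ∎

### 4.4 Proof of Theorem 2.2

For large $L$, take

$$
C=\begin{pmatrix}1&e^{-L}\\ e^{-L}&1\end{pmatrix},\qquad h(\tau)=\log\frac{e^\tau+e^{-L}}{e^{\tau-L}+1}.
$$

In the coordinates $\sigma=s_1-s_2$ and $\tau=t_1-t_2$, the map $T_C$ is

$$
\sigma'=(1-\eta)\sigma+\eta a\,h(\tau),\qquad \tau'=(1-\eta)\tau+\eta b\,h(\sigma).
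$$

The function $h$ is odd and bounded. Its derivative satisfies $0<h'(\tau)<1/(1+e^{\tau-L})$, and $|h(\tau)-\min\{\tau,L\}|\le\log2$ for $\tau\ge0$. For $\sigma,\tau>0$, the points $z_\pm=\pm(\sigma,-\tau)$ form a cycle exactly when

$$
\kappa\sigma=a\,h(\tau),\qquad \kappa\tau=b\,h(\sigma). \tag{16}
$$

By symmetry we may assume $a\ge b$, so that $a>\kappa$. Choose $1<\zeta<\min\{a/\kappa,\rho/\kappa^2\}$ and define

$$
G(\sigma)=\frac a\kappa\,h\Big(\frac b\kappa\,h(\sigma)\Big).
$$

As $L\to\infty$,

$$
\frac{G(\zeta L)}L\to\frac a\kappa\min\Big\{\frac b\kappa,1\Big\}>\zeta .
$$

For fixed large $L$, the function $G$ is continuous and bounded, so it has a fixed point $\sigma>\zeta L$. Setting $\tau=bh(\sigma)/\kappa$ solves (16).

Since $h'$ is even, the Jacobian is the same at $z_+$ and $z_-$. Its eigenvalues are

$$
1-\eta\pm\eta\sqrt{\rho\,h'(\sigma)h'(\tau)} .
$$

We have $\rho h'(\sigma)h'(\tau)\le\rho e^{-(\zeta-1)L}<1$ for large $L$, so the cycle is attracting.

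For small $\varepsilon>0$, the point $\bar z=(1-\varepsilon)z_+$ lies in the basin. Apply Lemma 4.1 to it. As

$$
z_+-\bar z=\varepsilon z_+,\qquad z_--\bar z=-(2-\varepsilon)z_+,
$$

the order of the two node classes reverses at every step of the resulting cycle, and so does that of the two hyperedge classes. ∎

### 4.5 Proof of Theorem 2.4

Here $\eta=1/2$. By Lemma 4.1, it suffices to find a positive matrix $C$ for which $T_C$ has an attracting cycle of period $\ell$. Transposing $C$ exchanges the roles of $a$ and $b$, so we may assume $a\le b$. Choose $\varepsilon$ with

$$
a<\varepsilon<\frac18-\frac1\rho .
$$

**The wave profile.** Define an $\ell$-periodic function $F$ on the integers by $F(0)=1$, by $F(j)=1-\varepsilon$ for $j=-5,-4,-3,-2$, and by $F=0$ on the other residues. Let

$$
Z(j)=\sum_{h\ge1}2^{-h}F(j-h),\qquad U(j)=\sum_{h\ge2}(h-1)2^{-h}F(j-h).
$$

These functions are $\ell$-periodic, take values in $[0,1]$, and satisfy

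$$
Z(j+1)=\tfrac12\big(Z(j)+F(j)\big),\qquad U(j+1)=\tfrac12\big(U(j)+Z(j)\big). \tag{17}
$$

We claim that, for all large $\ell$,

$$
\rho\,\big(U(0)-U(j)\big)>1\qquad\text{whenever }j\not\equiv0\pmod\ell . \tag{18}
$$

Let $U_0$ be the sum defining $U$, with $F$ replaced by the indicator of the finite set $\{-5,-4,-3,-2,0\}\subset\mathbb Z$. For $h=2,\dots,7$, the coefficients $64(h-1)2^{-h}$ are $16,16,12,8,5,3$. This gives the following values.

| $j$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| $64\,U_0(j)$ | 16 | 32 | 44 | 52 | 41 | 44 |

The coefficients are nonincreasing for $h\ge2$, so $U_0(j)$ is nonincreasing for $j\ge2$. Hence $U_0(0)-U_0(j)\ge1/8$ for all $j\ge-3$ with $j\neq0$.

For $-3\le j\le\ell-4$, the other periodic copies of the support of $F$ contribute to $U(j)$ only through indices $h\ge\ell-3$. Also $U(0)\ge U_0(0)-\varepsilon$. For nonzero $j$ in this range, we obtain

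$$
U(0)-U(j)\ge\frac18-\varepsilon-\sum_{h\ge\ell-3}(h-1)2^{-h}.
$$

This exceeds $1/\rho$ for large $\ell$, which proves (18).

**A piecewise affine cycle.** Index rows $i$ and columns $e$ by $\mathbb Z/\ell\mathbb Z$, and consider the map $T_\infty$ given by

$$
s_i'=\tfrac12s_i+\tfrac a2\max_e\big(F(e-i)+t_e\big),\qquad
t_e'=\tfrac12t_e+\tfrac b2\max_i\big(F(e-i)+s_i\big).
$$

Set

$$
s_i^{(r)}=aZ(r-i),\qquad t_e^{(r)}=\rho\,U(r-e).
$$

By (18) and $0\le F\le1$, the first maximum is attained only at $e=r$, for every $i$. The second is attained only at $i=e$: that term is at least $1$, while every other term is at most $1-\varepsilon+a<1$. By (17), $T_\infty$ therefore maps $(s^{(r)},t^{(r)})$ to $(s^{(r+1)},t^{(r+1)})$ modulo constants. The period is exactly $\ell$, because $t^{(r)}$ has its unique maximum at $e=r$.

All the maxima are strict, so $T_\infty$ is affine near each point of the cycle. Every row selects the same column, whose contribution to $s'$ is a constant vector. On the quotient, the Jacobian is thus

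$$
\frac12\begin{pmatrix}I&0\\ bI&I\end{pmatrix}
$$

at every point of the cycle. All eigenvalues of the return map equal $2^{-\ell}$.

**Smoothing.** Let $C_{ie}=\exp\big(LF(e-i)\big)$. Since the maxima are strict, the maps $z\mapsto L^{-1}T_C(Lz)$ converge to $T_\infty$ as $L\to\infty$, together with their first derivatives, uniformly near the cycle. The return map of $T_\infty$ is a contraction on a small ball in a suitable norm. For large $L$, the perturbed return map sends this ball into itself and is also a contraction. So $T_C$ has an attracting cycle of period $\ell$, and Lemma 4.1 completes the proof. ∎
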